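# Simultaneous false discovery bounds for arbitrarily many sets via knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to obtain a knockoff-based false discovery bound inside every member of a large family of variable sets, such as a pathway database. We first show that almost no multiplicity correction is needed. Suppose that Janson and Su's $k$-familywise error rate method is stopped when some set has collected $v$ negative statistics. Then the probability that any set contains $k$ false discoveries is at most $3/2$ times their error bound for a single set, whatever the number, sizes and overlaps of the sets. The factor is $1$ for disjoint sets, and at a fixed level it tends to $1$ for all families as $v$ grows. Next, we combine several values of $v$ into simultaneous false discovery proportion bounds and determine the price of doing so. Finally, in a model with many small groups, we show that our bound is first-order optimal among all valid procedures, while treating the groups separately or ignoring them is not.

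## 1 Introduction

### 1.1 Simultaneous inference for many sets

A list of selected variables is often interpreted through a database of variable sets. After a genome-wide association study, for example, one asks how many of the discoveries in each pathway are real. There may be thousands of overlapping sets, and the interesting ones are identified only after seeing the data.

Simultaneous inference (Genovese and Wasserman, 2006; Goeman and Solari, 2011) allows such exploration. Let $\mathcal N\subseteq[p]=\{1,\dots,p\}$ be the set of null variables. A data-dependent function $\overline V$ is a simultaneous false discovery bound if

$$\mathbb P\big(|R\cap\mathcal N|\le \overline V(R),\ \forall R\subseteq[p]\big)\ge 1-\alpha. \tag{1}$$

Dividing $\overline V(R)$ by $\max\{1,|R|\}$ gives a simultaneous bound on the false discovery proportion (FDP).

### 1.2 Existing approaches

For knockoffs (Barber and Candès, 2015; Candès et al., 2018), the first simultaneous FDP bounds are due to Katsevich and Ramdas (2020). Li, Maathuis and Goeman (2024) improved them by running the $k$-familywise error rate ($k$-FWER) method of Janson and Su (2016) for several values of $k$, followed by interpolation or closed testing. Meah, Blanchard and Roquain (2024) gave asymptotically consistent envelopes.

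These bounds are built around the nested sets of top-ranked variables. As Li et al. (2024) point out, interpolation can be very conservative far from its reference sets. Knowing that at most 340 of 3000 discoveries are false says nothing about the 30 that lie in one pathway.

The standard remedy is to make the sets of interest reference sets themselves (Blanchard, Neuvial and Roquain, 2020; Xu, Solari and Goeman, 2024). For $p$-values, Durand et al. (2020) bound each of $K$ regions at level $\alpha/K$, and their asymptotic analysis takes regions much larger than $\log K$. Such a correction is expensive for knockoffs, because each variable contributes only one sign. A set needs at least $\log_2(K/\alpha)$ positive statistics before anything can be said about it. We ask whether this dependence on $K$ is necessary.

### 1.3 Outline of the paper and our contributions

In Section 3, we show that it is not. We replace the total number of negative statistics in the stopping rule of Janson and Su by the largest number in any one set. Their guarantee then holds in all sets at once, with nearly the same critical values.

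For a fixed threshold, such a maximum is a configuration function, and its fluctuations are known not to depend on the size of the family (Talagrand, 1995; Boucheron, Lugosi and Massart, 2000). Those inequalities suggest a margin $k-v$ of order $\sqrt{v\log(1/\alpha)}+\log(1/\alpha)$. Our result concerns a data-dependent threshold and compares the error directly with the exact negative binomial tail. Its proof combines an edge count on the discrete cube with the inequalities of Harris (1960) and Bobkov (1997).

In Section 4, we combine several values of $v$ to obtain bounds of the form (1). Here a real price appears. The joint calibration of Li et al. (2024) fails for families, and the law of the iterated logarithm is replaced by a margin of $\sqrt{2v\log v}$.

In Section 5, we find the best FDP bound that any valid procedure can give for a typical group, among $K$ groups of size proportional to $\log K$. Our method attains it. In some settings it is close to $0$ although every group-by-group method gives $1$ in the limit.

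We close with a discussion in Section 6. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 The coin-flip property

Let $W_1,\dots,W_p$ be knockoff statistics with signs $D_j$. We condition on their absolute values and assume that $|W_1|>\dots>|W_p|>0$.

**Definition 2.1.** The *coin-flip property* holds if the signs $D_j$, $j\in\mathcal N$, are independent and uniform on $\{-1,1\}$. The *strong* coin-flip property holds if this remains true conditionally on the non-null signs.

Standard knockoff constructions have the strong property. Our guarantees need only the weaker one, which we assume throughout. Our lower bounds use only distributions with the strong property. For $0\le t\le p$, we write

$$S_t^+=\{j\le t:D_j=1\},\qquad S_t^-=\{j\le t:D_j=-1\}.$$

### 2.2 $k$-FWER control for a single set

Janson and Su (2016) select the positive statistics that precede the $v$-th negative one. They show that $k$ or more false discoveries occur with probability at most

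$$\alpha^{\rm JS}(k,v)=\mathbb P\big(\mathrm{NB}(v,1/2)\ge k\big)=\mathbb P\big(\mathrm{Bin}(k+v-1,1/2)\ge k\big).$$

Equality holds when all variables are null and $p\ge k+v-1$.

## 3 $k$-FWER control within every set of a family

### 3.1 The method and its guarantee

Let $\mathcal A$ be a non-empty family of subsets of $[p]$. It may depend on background knowledge and on the $|W_j|$, but not on the signs. For $S\subseteq[p]$, let

$$\|S\|_{\mathcal A}=\max_{A\in\mathcal A}|A\cap S|.$$

We go down the list and stop just before some set receives its $v$-th negative statistic:

$$\widehat T_{\mathcal A}(v)=\max\{t:\|S_t^-\|_{\mathcal A}\le v-1\},\qquad \widehat S_{\mathcal A}(v)=S^+_{\widehat T_{\mathcal A}(v)}. \tag{2}$$

This takes one pass through the list, with one counter per set. For $\mathcal A=\{[p]\}$ it is the method of Janson and Su. The error probability of interest is

$$e_{\mathcal A}(k,v)=\mathbb P\big(|A\cap\widehat S_{\mathcal A}(v)\cap\mathcal N|\ge k\text{ for some }A\in\mathcal A\big).$$

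For $k\ge v\ge1$, define

$$B(k,v)=\frac{k}{k-v+1}\binom{k+v-1}{k}2^{-(k+v-1)},\qquad \bar\alpha(k,v)=\frac{B(k,v)}{1+2B(k,v)-2\alpha^{\rm JS}(k,v)}.$$

**Theorem 3.1.** *Let $k\ge v\ge1$. For every $p$ and every family $\mathcal A$, the following hold.*

*(a) $e_{\mathcal A}(k,v)\le\bar\alpha(k,v)\le\frac32\,\alpha^{\rm JS}(k,v)$.*

*(b) If the sets in $\mathcal A$ are pairwise disjoint, then $e_{\mathcal A}(k,v)\le\alpha^{\rm JS}(k,v)$.*

*(c) $e_{\mathcal A}(k,v)\le\alpha^{\rm JS}(k,v)+\delta_v$, where $\delta_v$ depends only on $v$ and tends to $0$ as $v\to\infty$.*

Thus any number of overlapping sets needs a smaller correction of the level than Bonferroni needs for two. Parts (b) and (c) are sharp, since a single set attains $\alpha^{\rm JS}(k,v)$.

The reason is that a large family gives many opportunities to collect null positives, but equally many to collect null negatives. The stopping time therefore adjusts for multiplicity by itself. Sets that consist of positive non-null variables have no effect on it, whereas a union bound pays for all of them.

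The next result shows that the bound is tight for the worst set of every family.

**Proposition 3.2.** *Suppose that all non-null statistics are positive. For $1\le k'\le v$,*

$$\mathbb P\big(\widehat T_{\mathcal A}(v)<p,\ \|\widehat S_{\mathcal A}(v)\cap\mathcal N\|_{\mathcal A}<k'\big)\le\bar\alpha(v,k').$$

In this situation, if the procedure stops before the end of the list, the worst set contains $v+O_{\mathbb P}(\sqrt v)$ false discoveries.

### 3.2 Critical values and examples

Table 1 lists the smallest $k$ for which each error bound is at most $0.05$.

| $v$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| One set, or any number of disjoint sets | 5 | 7 | 9 | 10 | 12 | 13 |
| Any family, using $\bar\alpha$ | 5 | 7 | 9 | 10 | 12 | 14 |
| Bonferroni over 1000 sets | 15 | 18 | 21 | 23 | 26 | 28 |

*Table 1: Critical values at $\alpha=0.05$. In the last row, each set stops at its own $v$-th negative statistic.*

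For example, go down the list for as long as no pathway has more than five negative statistics. With 95% confidence, no pathway contains more than 13 false discoveries. Bonferroni over 1000 pathways gives 14 even for a pathway without any negative statistic.

The family may also be exponentially large, since only $\|\cdot\|_{\mathcal A}$ has to be computed. Given a partition of the variables into groups, two such choices are useful.

- Let $\mathcal A$ consist of all unions of $r$ groups. Then $\|S\|_{\mathcal A}$ is the sum of the $r$ largest group counts, and the guarantee covers any $r$ groups chosen post hoc.
- Let $\mathcal A$ consist of all sets with at most one variable per group. Then $\|S\|_{\mathcal A}$ is the number of groups that meet $S$, and the guarantee bounds the number of groups containing a false discovery.

## 4 Simultaneous FDP bounds via joint control with interpolation

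### 4.1 Combining several values of $v$

Following Blanchard et al. (2020) and Li et al. (2024), we use several pairs $(k_i,v_i)$ with $k_i\ge v_i$ and interpolate. Each pair may have its own family $\mathcal A_i$, so that small sets can be kept apart from large ones. Let $\alpha_i=\alpha^{\rm JS}(k_i,v_i)$ if $\mathcal A_i$ consists of disjoint sets, and $\alpha_i=\bar\alpha(k_i,v_i)$ otherwise.

**Theorem 4.1.** *We have*

$$\mathbb P\big(\|\widehat S_{\mathcal A_i}(v_i)\cap\mathcal N\|_{\mathcal A_i}\le k_i-1,\ \forall i\in[m]\big)\ge\prod_{i=1}^m(1-\alpha_i). \tag{3}$$

*If the right-hand side is at least $1-\alpha$, then (1) holds for*

$$\overline V(R)=\min\Big\{|R|,\ \min_{i\in[m]}\big(k_i-1+|R|-\|R\cap\widehat S_{\mathcal A_i}(v_i)\|_{\mathcal A_i}\big)\Big\}. \tag{4}$$

*If $v_{i+1}\ge k_i+v_i$ for all $i<m$, then equality in (3) is attained by a common family of disjoint sets.*

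### 4.2 The price of simultaneity in $v$

For a single set, Li et al. (2024) improve on the product in (3) by using the dependence between the values of $v$. The last statement of Theorem 4.1 shows that this improvement is not available for general families. To measure the difference, let $\gamma>0$, let $C\ge0$ be an integer, and put

$$k_v=v+\big\lceil\gamma\sqrt{2v\log v}\,\big\rceil+C.$$

Let $e(\gamma,C)$ be the supremum of

$$\mathbb P\big(\|\widehat S_{\mathcal A}(v)\cap\mathcal N\|_{\mathcal A}\ge k_v\text{ for some }v\ge1\big)$$

over all $p$, all $\mathcal A$ and all distributions with the coin-flip property.

**Proposition 4.2.** *If $\gamma>1$, then $e(\gamma,C)\to0$ as $C\to\infty$. If $\gamma<1$, then $e(\gamma,C)=1$ for every $C$, even if only disjoint families are allowed.*

For a single set, a margin of order $\sqrt{v\log\log v}$ suffices by the law of the iterated logarithm. So the margin has order $\sqrt v$ for simultaneity over sets, $\sqrt{v\log\log v}$ for simultaneity over thresholds, and $\sqrt{v\log v}$ for both.

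## 5 Optimality and comparison with other methods

We call a procedure *valid* if it is a function of the signs, possibly randomized, that satisfies (1) under every distribution with the strong coin-flip property. This includes closed testing with any local tests that are valid under this property. The procedure may be tailored to the model below.

Partition $[p]$ into groups $A_1,\dots,A_K$ of size $s$, where $K\to\infty$ and $s/\log K\to c\in(0,\infty)$. Fix $\epsilon\in(0,1/2)$. Each variable is independently null with probability $2\epsilon$, null signs are fair, and non-null signs are positive. This models the top part of a ranked list. The discoveries in group $g$ are $R_g=A_g\cap S_p^+$, and a typical group has about $(1-\epsilon)s$ of them. We evaluate a procedure by

$$F(x)=\frac1K\big|\{g:\overline V(R_g)\le xs\}\big|.$$

Let $\mathrm{KL}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ and $J(x)=(x+\epsilon)\,\mathrm{KL}\big(\frac{x}{x+\epsilon},\frac12\big)$. Define

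$$x^*=\max\{x\in[\epsilon,1-\epsilon]:\mathrm{KL}(x,\epsilon)\le1/c\},\qquad x^{\rm sep}=\max\{x\in[\epsilon,1-\epsilon]:J(x)\le1/c\}.$$

**Theorem 5.1.** *In this model, the following hold.*

*(a) Use (4) with $m=p$, $\mathcal A_i=\{A_1,\dots,A_K\}$, $v_i=i$, and the smallest $k_i$ such that $\alpha^{\rm JS}(k_i,i)\le\alpha/(i(i+1))$. Then $F(x)\to1$ in probability for every $x>x^*$.*

*(b) For any valid procedures, every $x<x^*$ and every $\eta>0$, we have $\limsup\mathbb P(F(x)\ge\eta)\le\alpha$.*

*(c) Suppose that the procedures are valid and that each $\overline V(R_g)$ is a function of the signs in $A_g$ only. Then $F(x)\to0$ in probability for every $x<x^{\rm sep}$. Moreover, $x^{\rm sep}>x^*$ whenever $x^*<1-\epsilon$.*

*(d) Suppose that the partition is uniformly random, independent of the signs, and not used by the procedures. Then the conclusion of (b) holds for every $x<1-\epsilon$.*

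The optimal FDP bound for a typical group is therefore $x^*/(1-\epsilon)$. Our method attains it without knowing $\epsilon$ or $c$.

Part (c) covers any within-group method combined with a Bonferroni or Šidák correction, weighted or not. Part (d) covers the bounds of Katsevich and Ramdas (2020) and Meah et al. (2024), and the methods KJI, KCT and KCT-rank of Li et al. (2024).

The differences can be large. Since $J(1-\epsilon)<\log2$, the procedures in (c) have limiting FDP bound $1$ whenever $c\le1/\log2$, however small $\epsilon$ is. In contrast, $x^*\to0$ as $\epsilon\to0$ for every $c$. For $c=1$ and $\epsilon=0.01$, our limiting bound is about $0.36$.

## 6 Discussion

We showed that the knockoff $k$-FWER guarantee extends to all sets of an arbitrary family with nearly unchanged critical values, and that the resulting bounds are first-order optimal for many small groups.

The method is not a uniform improvement of the existing ones. Its stopping time is determined by the worst set, so one set with many highly ranked nulls stops the procedure for its whole family. Splitting the sets into several families, as Theorem 4.1 allows, can limit this effect. Also, Theorem 5.1 is asymptotic in $\log K$, and we have not studied power on simulated or real data.

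We do not know whether the factor $3/2$ in Theorem 3.1(a) can be replaced by $1$ for overlapping sets and finite $v$. This appears to be related to extremal problems for intersecting families (Katona, 1964; Hirschorn, 2008). A second direction is to sharpen (4), since interpolation need not extract all the information in overlapping reference sets (Blanchard et al., 2020; Tran, Leung and Hemerik, 2026).

---

# Supplementary material

There are four appendices.

- **A** Three lemmas about a lattice path
- **B** Proofs for Section 3
- **C** Proofs for Section 4
- **D** Proof of Theorem 5.1

Besides standard binomial estimates, we use two published inequalities for the uniform distribution on $\{-1,1\}^q$.

*Harris's inequality.* If $f$ and $g$ are nondecreasing in every coordinate, then $\mathrm{Cov}(f,g)\ge0$.

*Bobkov's inequality.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=\varphi\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. Every $f$ with values in $[0,1]$ satisfies

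$$\psi(\mathbb Ef)\le\mathbb E\sqrt{\psi(f)^2+|\nabla f|^2},\qquad|\nabla f|^2(x)=\frac14\sum_{i=1}^q\big(f(x)-f(x^{(i)})\big)^2,$$

where $x^{(i)}$ is $x$ with its $i$-th sign flipped.

## A Three lemmas about a lattice path

We first reduce to the null variables. Delete the non-null variables from the list and from every $A\in\mathcal A$, and drop the subscript of $\|\cdot\|_{\mathcal A}$. For the remaining sign vector $x$, let

$$\tau_j^\pm(x)=\min\{t:\|S_t^\pm(x)\|\ge j\},\qquad\min\emptyset=\infty.$$

Up to time $\widehat T_{\mathcal A}(v)$, no set has $v$ negative statistics, so no set has $v$ null ones. Hence an error implies the event

$$E(k,v)=\{\tau_k^+<\tau_v^-\}. \tag{5}$$

This event depends only on the null signs and is increasing in them. We prove the bounds of Theorem 3.1 for $\mathbb P(E(k,v))$.

Put $n=k+v-1$. Append $n+1$ independent fair signs to the end of the list, and add them to $\mathcal A$ as one new set. This can only enlarge $E(k,v)$. Let $q$ be the resulting number of signs.

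The path $t\mapsto(\|S_t^+\|,\|S_t^-\|)$ starts at $(0,0)$. At each step it either stays where it is or increases one coordinate by $1$. Its final coordinate sum is at least $n+1$. So for each $0\le r\le n+1$, it visits exactly one point of the form $(Y_r,r-Y_r)$, and $Y_r-Y_{r-1}\in\{0,1\}$ for $r\ge1$.

**Lemma A.1.** *Let $0\le j\le r\le n+1$.*

*(i) $Y_r\ge j$ if and only if $\|S_t^+\|\ge j$ and $\|S_t^-\|\le r-j$ for some $t$. In particular, $E(k,v)=\{Y_n\ge k\}$.*

*(ii) $Y_r(-x)=r-Y_r(x)$.*

*(iii) Changing one sign from $1$ to $-1$ lowers $Y_r$ by $0$ or $1$.*

*Proof.* If $Y_r\ge j$, take a time at which the path is at $(Y_r,r-Y_r)$. If $Y_r<j$, then the first coordinate is below $j$ up to that time, and the second is above $r-j$ from then on. This proves (i). Negating $x$ swaps the two coordinates, which gives (ii). The change in (iii) lowers each $\|S_t^+\|$ by $0$ or $1$ and raises each $\|S_t^-\|$ by $0$ or $1$, so (iii) follows from (i). ∎

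For an increasing event $U$, a *boundary edge* is a pair $(x,x')$ with $x\in U$ and $x'\notin U$ that differ in one coordinate. Let $I(U)$ be $2^{-q}$ times the number of boundary edges. Pairing the points along each coordinate gives

$$I(U)=\mathbb E\Big[\mathbb 1_U\sum_{i=1}^qx_i\Big]. \tag{6}$$

The next lemma is where the size of the family disappears.

**Lemma A.2.** *Let $j,l\ge1$ with $r=j+l\le n+1$, and let $U=\{Y_{r-1}\ge j\}$. Then*

$$I(U)\le j\,\mathbb P(U,\,Y_r=j)+l\,\mathbb P(U^c,\,Y_r=j).$$

*Proof.* By Lemma A.1, $U=\{\tau_j^+<\tau_l^-\}$ and $U^c=\{\tau_l^-<\tau_j^+\}$. For each $x\in U$, fix a *witness*: a set of $j$ positive coordinates that lie in one member of $\mathcal A$ and occur no later than $\tau_j^+(x)$. For each $x'\notin U$, fix in the same way a witness of $l$ negative coordinates occurring no later than $\tau_l^-(x')$.

Let $(x,x')$ be a boundary edge, with $x_i=1$ and $x_i'=-1$. We compare $\tau_l^-(x)$ with $\tau_j^+(x')$. The sets $S_q^-(x)$ and $S_q^+(x')$ are disjoint and cover all coordinates except $i$. In particular, they cover at least $n\ge j+l-1$ coordinates of the appended set. Hence at least one of the two times is finite, and they are different.

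**Case 1: $t=\tau_l^-(x)<\tau_j^+(x')$.** Then $\|S_t^+(x)\|\le\|S_t^+(x')\|+1\le j$. Since $x\in U$, we also have $\tau_j^+(x)<t$. So the path of $x$ is at $(j,l)$ at time $t$, and $Y_r(x)=j$. Moreover, $\tau_j^+(x)<\tau_j^+(x')$, so $i$ lies in the witness of $x$. We charge the edge to $x$.

**Case 2: $t=\tau_j^+(x')<\tau_l^-(x)$.** Then $\|S_t^-(x')\|\le\|S_t^-(x)\|+1\le l$ and $\tau_l^-(x')<t$. As before, $Y_r(x')=j$ and $i$ lies in the witness of $x'$. We charge the edge to $x'$.

Only points with $Y_r=j$ are charged. A point of $U$ is charged at most $j$ times, and a point of $U^c$ at most $l$ times. ∎

Write $Y=Y_n$, $\pi_j=\mathbb P(Y=j)$ and $T_j=\mathbb E[(2Y-n)\mathbb 1\{Y>j\}]$.

**Lemma A.3.** *For $1\le j\le n-1$, we have $T_j\le(n-j)\pi_j$.*

*Proof.* Let $l=n-j$ and $U=\{Y_{n-1}\ge j\}$. By Lemma A.1, the function $\sum_ix_i-(2Y-n)$ is nondecreasing and has mean zero. Harris's inequality and (6) give

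$$\mathbb E[(2Y-n)\mathbb 1_U]\le I(U).$$

Since $\{Y>j\}\subseteq U\subseteq\{Y\ge j\}$, the left-hand side equals $T_j+(j-l)\mathbb P(U,Y=j)$. Lemma A.2 now yields

$$T_j\le l\,\mathbb P(U,Y=j)+l\,\mathbb P(U^c,Y=j)=l\pi_j.\qquad∎$$

We mark the corresponding quantities for $Y^*\sim\mathrm{Bin}(n,1/2)$ by a star. Since $(n-i)\pi_i^*=(i+1)\pi_{i+1}^*$, the sum defining $T_j^*$ telescopes to de Moivre's identity

$$T_j^*=(j+1)\pi_{j+1}^*=(n-j)\pi_j^*. \tag{7}$$

So the binomial distribution satisfies Lemma A.3 with equality.

## B Proofs for Section 3

Throughout, $G=\mathbb P(Y\ge k)$. By symmetry, $G=\mathbb P(Y\le v-1)$ and $G\le1/2$.

### B.1 Proof of Theorem 3.1(a)

We omit the arguments $(k,v)$. If $k=v$, then $\bar\alpha=\alpha^{\rm JS}=1/2$ and the claim holds. So let $k>v$, which gives $k-1\ge n/2$.

**Step 1: Prove that $G\le\bar\alpha$.** For $n/2\le j\le n-1$, Lemma A.3 gives

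$$T_{j-1}=T_j+(2j-n)\pi_j\ge\frac{j}{n-j}\,T_j,$$

with equality for the starred quantities. Put $\rho=T_{k-1}/T_{k-1}^*$. By downward induction, $T_j\ge\rho T_j^*$ for $n/2\le j\le k-1$. Lemma A.3 and (7) then give $\pi_j\ge\rho\pi_j^*$ for these $j$, and by symmetry for all $v\le j\le k-1$. Summing over this range,

$$1-2G\ge\rho\,(1-2\alpha^{\rm JS}).$$

Also, $T_{k-1}\ge(2k-n)G$, while $T_{k-1}^*=k\pi_k^*=(2k-n)B$. Hence $\rho\ge G/B$. Substituting and rearranging gives $G\le\bar\alpha$.

**Step 2: Prove that $\bar\alpha\le\frac32\alpha^{\rm JS}$.** Let $u_j^*=\mathbb P(Y^*\ge j)$ and $\lambda=-\log(2\alpha^{\rm JS})>0$. For $j_0=\lceil n/2\rceil<k$, we have $u_{j_0}^*\ge1/2$. Binomial tail probabilities are log-concave, so for $i\ge1$,

$$\frac{u_{k+i}^*}{u_k^*}\le\Big(\frac{u_k^*}{u_{j_0}^*}\Big)^{i/(k-j_0)}\le\exp\Big(-\frac{\lambda i}{k-n/2}\Big).$$

Therefore

$$\kappa:=\frac{B}{\alpha^{\rm JS}}=\frac{\mathbb E[2Y^*-n\mid Y^*\ge k]}{2k-n}=1+\frac1{k-n/2}\sum_{i\ge1}\frac{u_{k+i}^*}{u_k^*}\le1+\frac1\lambda.$$

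The ratio $\bar\alpha/\alpha^{\rm JS}=\kappa/(1+(\kappa-1)e^{-\lambda})$ increases in $\kappa$, so it is at most $(1+\lambda)/(\lambda+e^{-\lambda})$. This is at most $3/2$, because $\lambda+3e^{-\lambda}\ge1+\log3>2$. ∎

### B.2 Proof of Theorem 3.1(b)

Instead of appending one new set, we append $n$ new fair signs to each set, at the end of the list. The sets remain disjoint, and $E(k,v)$ can only grow.

Say that set $g$ *finishes* when it first has $k$ positive or $v$ negative signs. Let $L_g\in\{v,\dots,n\}$ be the number of its signs seen by then, and let $E_g$ be the event that it finishes with $k$ positive signs. Then $\mathbb P(E_g)=\alpha^{\rm JS}(k,v)$, and

$$\frac{\mathbb P(E_g,L_g=L)}{\mathbb P(E_g^c,L_g=L)}=\frac{\binom{L-1}{k-1}}{\binom{L-1}{v-1}}=\frac{(v-1)!}{(k-1)!}\prod_{i=v}^{k-1}(L-i).$$

So $\mathbb P(E_g\mid L_g=L)$ is nondecreasing in $L$.

Let $w_g(L)$ be the probability that no other set finishes before the $L$-th element of set $g$. It is nonincreasing in $L$. The sets are independent, and $E(k,v)$ occurs exactly when $E_g$ holds for the first set to finish. A nondecreasing and a nonincreasing function of $L_g$ have nonpositive covariance, so

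$$\mathbb P(E(k,v))=\sum_g\mathbb E[\mathbb 1_{E_g}w_g(L_g)]\le\alpha^{\rm JS}(k,v)\sum_g\mathbb E[w_g(L_g)].$$

The last sum is $1$, since $\mathbb E[w_g(L_g)]$ is the probability that set $g$ finishes first. ∎

### B.3 Proof of Theorem 3.1(c)

It suffices to show that $\limsup(G-\alpha^{\rm JS}(k,v))\le0$ along every sequence of instances with $v\to\infty$ and $(k-v)/\sqrt{2v}\to z\in[0,\infty]$. By the central limit theorem, $\alpha^{\rm JS}(k,v)\to\Phi(-z)$. The case $z=0$ follows from $G\le1/2$, and the case $z=\infty$ from part (a). So let $0<z<\infty$. We may assume that $G\ge\Phi(-z)$.

Let $L=\lceil v^{1/4}\rceil$ and $s_0=\lfloor n/2\rfloor+1$. For $s_0\le s\le k-L-1$, define

$$f_s=\frac1L\sum_{j=s+1}^{s+L}\mathbb 1\{Y\ge j\},\qquad\Omega_s=\{s\le Y\le s+L\}.$$

**Step 1: Bound $\mathbb P(\Omega_s)$ from below.** By Lemma A.1(iii), both $\psi(f_s)$ and $|\nabla f_s|$ vanish outside $\Omega_s$, and each edge of the cube is a boundary edge of at most one event $\{Y\ge j\}$. For $s<j\le s+L$, we have $\max\{j,n+1-j\}\le k$. So Lemma A.2 with $r=n+1$ gives

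$$\mathbb E|\nabla f_s|^2=\frac1{2L^2}\sum_{j=s+1}^{s+L}I(\{Y\ge j\})\le\frac k{2L^2}\,\mathbb P(s<Y_{n+1}\le s+L)\le\frac k{2L^2}\,\mathbb P(\Omega_s).$$

By Bobkov's inequality, the Cauchy–Schwarz inequality and $\psi\le1$,

$$\psi(\mathbb Ef_s)\le\mathbb P(\Omega_s)\sqrt{1+k/(2L^2)}. \tag{8}$$

**Step 2: Sum over $s$.** For $s_0\le s\le k-L$, let $b_s=(L+1)^{-1}\sum_{j=s}^{s+L}\mathbb P(Y\ge j)$. For $s\le k-L-1$, we have

$$\mathbb P(\Omega_s)=(L+1)(b_s-b_{s+1}),\qquad G\le b_{s+1}\le\mathbb Ef_s\le b_s\le\tfrac12.$$

Since $\psi$ increases on $[0,1/2]$, (8) implies

$$b_s-b_{s+1}\ge\psi(b_{s+1})/\sigma,\qquad\sigma=(L+1)\sqrt{1+k/(2L^2)}\sim\sqrt{v/2}.$$

Put $\zeta_s=-\Phi^{-1}(b_s)\in[0,z]$ and $h=\zeta_{s+1}-\zeta_s\ge0$. Then

$$b_s-b_{s+1}\le h\varphi(\zeta_s)\le he^{zh}\psi(b_{s+1}).$$

Thus $he^{zh}\ge1/\sigma$, which forces $h\ge\sigma^{-1}e^{-z/\sigma}$. The number of steps is $k-L-s_0\sim z\sqrt{v/2}$, so

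$$-\Phi^{-1}(G)\ge\zeta_{k-L}\ge(k-L-s_0)\,\sigma^{-1}e^{-z/\sigma}\to z.$$

Hence $\limsup G\le\Phi(-z)$. ∎

### B.4 Proof of Proposition 3.2

All negative statistics are null. On the stated event, consider time $\widehat T_{\mathcal A}(v)+1$. Some set then has $v$ null negatives, and no set has $k'$ null positives. So the negated null signs lie in $E(v,k')$, which has probability at most $\bar\alpha(v,k')$ by Appendix B.1. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $E_i$ be the event (5) for $(\mathcal A_i,k_i,v_i)$, without appended signs. It is increasing in the null signs, and $\mathbb P(E_i)\le\alpha_i$ by Appendices B.1 and B.2. Repeated use of Harris's inequality gives $\mathbb P(\bigcap_iE_i^c)\ge\prod_i(1-\alpha_i)$, which implies (3).

On the event in (3), all $R$, $i$ and $A\in\mathcal A_i$ satisfy

$$|R\cap\mathcal N|\le k_i-1+|R|-|R\cap A\cap\widehat S_{\mathcal A_i}(v_i)|.$$

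Minimizing over $A$ and $i$ gives (4).

For the last statement, let all variables be null, and let the family consist of consecutive blocks of sizes $k_i+v_i-1$. Each block before block $i$ has fewer than $v_i$ elements. So the $i$-th bound fails whenever block $i$ has at least $k_i$ positive signs. These events are independent and have probabilities $\alpha^{\rm JS}(k_i,v_i)$. This gives the reverse inequality in (3). ∎

### C.2 Proof of Proposition 4.2

Hoeffding's inequality gives, for $k\ge v$,

$$\alpha^{\rm JS}(k,v)\le\exp\Big(-\frac{(k-v+1)^2}{2(k+v-1)}\Big). \tag{9}$$

**Case $\gamma>1$.** Put $k_i'=k_{(i-1)^2+1}$. Both $k_v$ and $\widehat S_{\mathcal A}(v)$ increase in $v$. So an error at some $v$ with $(i-1)^2<v\le i^2$ implies $\|\widehat S_{\mathcal A}(i^2)\cap\mathcal N\|_{\mathcal A}\ge k_i'$. We have

$$k_i'-i^2=C+(2\gamma+o(1))\,i\sqrt{\log i}\qquad(i\to\infty),$$

so $k_i'\ge i^2$ for all $i$ once $C$ is large. By Theorem 3.1(a),

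$$e(\gamma,C)\le\tfrac32\sum_{i\ge1}\alpha^{\rm JS}(k_i',i^2).$$

For a fixed such $C$, the terms are at most $i^{-\gamma^2+o(1)}$ by (9), so the sum is finite. Each term decreases to $0$ as $C\to\infty$, and dominated convergence applies.

**Case $\gamma<1$.** Choose $a>2$ with $a\gamma^2<2$, and let $v_i=\lceil i^a\rceil$. Split an infinite sequence of null signs into consecutive blocks of sizes $n_i=k_{v_i}+v_i-1$, and take the blocks as the family.

By the moderate deviation estimate for the binomial distribution, block $i$ has at least $k_{v_i}$ positive signs with probability $v_i^{-\gamma^2/2+o(1)}$. These events are independent and their probabilities have an infinite sum. So almost surely infinitely many of them occur.

Next, $v_{i+1}-n_i/2\sim ai^{a-1}$ and $n_i\sim2i^a$. By Hoeffding's inequality, block $i$ has at least $v_{i+1}$ negative signs with probability at most $\exp(-(a^2+o(1))i^{a-2})$, which is summable. So almost surely, for all large $i$, every block before block $i$ has fewer than $v_i$ negative signs.

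Together, these facts give an error at some $v_i$ that is determined by the first $i$ blocks. Truncating after more and more blocks gives finite instances whose error probabilities tend to $1$. ∎

## D Proof of Theorem 5.1

Under the model, the signs are independent, and each is negative with probability $\epsilon$. Let $Z_g$ be the number of negative signs in $A_g$, and let $\beta_0$ be the probability mass function of $\mathrm{Bin}(s,\epsilon)$. Put $\mathcal T=\{u:|u-\epsilon s|\le s^{2/3}\}$, and call group $g$ *typical* if $Z_g\in\mathcal T$. The fraction of typical groups tends to $1$ in probability.

A valid procedure also satisfies (1) under mixtures of distributions with the strong coin-flip property, in which $\mathcal N$ is random. We use such mixtures for the lower bounds.

### D.1 Proof of part (a)

If $x^*=1-\epsilon$, the claim follows from $\overline V(R_g)\le|R_g|$. Otherwise $\mathrm{KL}(x^*,\epsilon)=1/c$. Take $x^*<x'<\min\{x,1\}$ and $v=\lceil x's\rceil$. By the Chernoff bound,

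$$\mathbb P\big(\max_gZ_g\ge v\big)\le Ke^{-s\,\mathrm{KL}(x',\epsilon)}\to0.$$

Outside this event, $\widehat S_{\mathcal A}(v)=S_p^+$, so $\overline V(R_g)\le k_v-1$ for all $g$. By (9), $k_v=v+O(\sqrt{v\log v})$, which is less than $xs$ for large $s$. ∎

### D.2 Planted groups

Fix $x'\in(\epsilon,1-\epsilon)$ and let $n_0=\lfloor(x'+\epsilon)s\rfloor$. In a *planted* group, a uniformly random subset of size $n_0$ is null and has fair signs, and all other signs are positive. Its number of negative signs has the probability mass function $\beta_1$ of $\mathrm{Bin}(n_0,1/2)$. Given this number, their positions are uniform, as they are under the model. A typical planted group has $n_0-Z_g=(x'+o(1))s$ false discoveries.

For $0\le y\le x'+\epsilon$, let

$$h(y)=(x'+\epsilon)\,\mathrm{KL}\Big(\frac y{x'+\epsilon},\frac12\Big),\qquad d(y)=\mathrm{KL}(y,\epsilon)-h(y).$$

Note that $h(\epsilon)=h(x')=J(x')$. By Stirling's formula, uniformly in $0\le u\le n_0$,

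$$\beta_1(u)=e^{-sh(u/s)+o(s)},\qquad\beta_1(u)/\beta_0(u)=e^{s\,d(u/s)+o(s)}. \tag{10}$$

We have

$$d'(y)=\log\frac{(1-\epsilon)(x'+\epsilon-y)}{\epsilon(1-y)}.$$

The numerator minus the denominator decreases in $y$, and it equals $\epsilon(x'-\epsilon)>0$ at $y=x'$. So $d$ increases on $[0,x']$. Since $h$ vanishes at $(x'+\epsilon)/2$, the function $d$ is positive there. Therefore

$$\max_{0\le y\le x'}d(y)=d(x')=\mathrm{KL}(x',\epsilon)-J(x')>0. \tag{11}$$

### D.3 Proof of part (b)

We hide a small fraction of planted groups in data whose distribution is almost that of the model.

**Step 1: Choose the fraction.** Take $\max\{x,\epsilon\}<x'<x^*$, so that $\mathrm{KL}(x',\epsilon)<1/c$. The function $h$ is strictly increasing beyond $x'$. By (11) and continuity, there are $x''\in(x',x'+\epsilon)$ and $\delta>0$ such that

$$J(x')+d(y)+2\delta\le1/c\ \text{ for }0\le y\le x'',\qquad h(x'')\ge J(x')+2\delta.$$

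Let $\theta=K^{-1}e^{s(J(x')+\delta)}$. Since $K=e^{s/c+o(s)}$ and $d(x')>0$, we have $\theta\to0$. By (10), for large $K$,

$$\theta\beta_1(u)\le\beta_0(u)\ \text{ for }u\le x''s,\qquad K\theta\sum_{u>x''s}\beta_1(u)\to0,\qquad\omega:=K\theta\min_{u\in\mathcal T}\beta_1(u)\to\infty. \tag{12}$$

**Step 2: Construct the mixture.** Under $\widetilde{\mathbb P}$, the groups are independent, and each is planted with probability $\theta$. A group that is not planted has no null variables. Its number of negative signs has the distribution $\nu$ proportional to $(\beta_0-\theta\beta_1)_+$, and their positions are uniform. Given $\mathcal N$, the strong coin-flip property holds.

The normalizing constant of $\nu$ is at least $1-\theta$. So the distribution $\widetilde\beta=\theta\beta_1+(1-\theta)\nu$ of $Z_g$ satisfies $\widetilde\beta\le\max\{\beta_0,\theta\beta_1\}$. By (12), its total variation distance to $\beta_0$ is $o(1/K)$. Hence the distributions of the whole sign vector under $\widetilde{\mathbb P}$ and $\mathbb P$ have total variation distance $o(1)$.

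**Step 3: Use validity.** Let $H$ be the event that at least $\eta K/2$ typical groups have $\overline V(R_g)\le xs$. Under $\widetilde{\mathbb P}$, condition on the signs and on any randomization of the procedure. The groups are then planted independently, and a typical group is planted with probability $\theta\beta_1(Z_g)/\widetilde\beta(Z_g)\ge\omega/K$.

If one of the groups counted in $H$ is planted, its bound is violated, because $n_0-Z_g>xs$ for large $s$. Therefore

$$\alpha\ge\widetilde{\mathbb P}(H)\big(1-e^{-\eta\omega/2}\big).$$

Finally, $\mathbb P(F(x)\ge\eta)\le\mathbb P(H)+o(1)\le\widetilde{\mathbb P}(H)+o(1)\le\alpha+o(1)$. ∎

### D.4 Proof of part (c)

The function $J$ is strictly increasing on $[\epsilon,1-\epsilon]$, since $J'(x)=\log(2x/(x+\epsilon))$. Take $\max\{x,\epsilon\}<x'<x^{\rm sep}$, so that $J(x')<1/c$. Now let $\widetilde{\mathbb P}$ plant every group, independently.

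Let $H_g$ be the event that group $g$ is typical and $\overline V(R_g)\le xs$. Under $\widetilde{\mathbb P}$, these events are independent, and each implies a violation for large $s$. So $\prod_g(1-\widetilde{\mathbb P}(H_g))\ge1-\alpha$, and thus $\sum_g\widetilde{\mathbb P}(H_g)\le-\log(1-\alpha)$.

On $H_g$, the likelihood ratio of the signs in $A_g$ is $\beta_0(Z_g)/\beta_1(Z_g)\le e^{sJ(x')+o(s)}$. Hence

$$\frac1K\sum_g\mathbb P(H_g)\le e^{s(J(x')-1/c)+o(s)}\to0,$$

which gives $F(x)\to0$ in probability.

If $x^*<1-\epsilon$, then (11) with $x'=x^*$ gives $J(x^*)<\mathrm{KL}(x^*,\epsilon)=1/c$. So $x^{\rm sep}>x^*$. ∎

### D.5 Proof of part (d)

Under the model, $\mathcal N$ consists of all negative statistics and a set $M$ of positive ones, with $|M|\sim\mathrm{Bin}(p,\epsilon)$. Given the signs and $|M|$, the set $M$ is uniform among the subsets of $S_p^+$ of that size. For $r=\lfloor\epsilon K/2\rfloor$, we have $\mathbb P(|M|\ge rs)\to1$.

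Draw the signs and $|M|$ from the model, and draw the partition independently. If $|M|\ge rs$, let $M$ consist of $R_1\cup\dots\cup R_r$ and uniformly chosen further positive statistics. Otherwise choose $M$ uniformly. This construction is invariant under permutations of $S_p^+$, so the signs and $\mathcal N$ have the same joint distribution as under the model. The procedure does not use the partition, so (1) still holds. It follows that

$$\mathbb P\big(\overline V(R_g)<|R_g|\text{ for some }g\le r\big)\le\alpha+o(1).$$

Let $H'$ be the event that at least $\eta K/2$ groups have $\overline V(R_g)<|R_g|$. The labels of the groups are uniformly random. So given $H'$, one of these groups is among the first $r$ with probability at least $1-(1-\eta/2)^r\to1$. Thus $\mathbb P(H')\le\alpha+o(1)$.

For $x<1-\epsilon$ and large $s$, every typical group has $|R_g|>xs$. Therefore $\mathbb P(F(x)\ge\eta)\le\mathbb P(H')+o(1)\le\alpha+o(1)$. ∎
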